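\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bH}{\mathbb H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\wh}{\widehat}
\newcommand{\oO}{\overline\Omega}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

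\title[Optimal Koopman error bounds from a fixed finite design]{Koopman operators of Langevin dynamics: optimal error bounds from a fixed finite design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the minimax $L^\infty$-error, over Sobolev observables, for learning the Koopman operator of an overdamped Langevin equation from $N$ independently simulated transitions. The process is reflected in a smooth bounded domain of $\R^n$ and its noise level is a known constant. The drift is a gradient in a known ball of $C^{\beta-2}$, where $\beta>\max\{3,n/2\}$ is not an integer. The error is of exact order $N^{-1/2}$ for $n=1$, $N^{-1/2}\log N$ for $n=2$, and $(\log N/N)^{\beta/(2\beta+n-2)}$ for $n\ge3$. The lower bound allows adaptively chosen starting points. The upper bound needs no small fill distance: it is attained on a finite set of starting points that does not depend on $N$ and may lie in an arbitrarily small ball. In contrast, kernel extended dynamic mode decomposition with a fixed Sobolev kernel has worst-case error at least of order $N^{-\beta/(2\beta+n)}$ on this class, for all deterministic designs and regularization parameters.
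\end{abstract}

\maketitle

\noindent\textbf{Mathematics subject classifications.} 37M99, 62M05, 62C20, 65C05, 35R30

\section{Introduction}

The Koopman operator describes a nonlinear dynamical system through its linear action on observables~\cite{Koop}. For a stochastic system this action is a conditional expectation, which has to be learned from sampled transitions if the dynamics are unknown. Standard tools for this task are extended dynamic mode decomposition (EDMD;~\cite{WKR}) and its kernel version (kEDMD;~\cite{WRK}).

Uniform error bounds for kEDMD were obtained in~\cite{Koehne} for deterministic maps, and by Hertel, Philipp, Schaller and Worthmann~\cite{HPSW} for stochastic systems. In~\cite{HPSW}, one fixes $d$ design points and draws $m$ successors of each. The error is bounded by a power of the fill distance of the design plus a Monte Carlo term. The method is tested on two reflected Langevin equations on an interval. For these, the bound guarantees the order $N^{-3/16}$, up to logarithms, from $N=dm$ transitions~\cite[Appendix D]{HPSW}. This leaves two questions. What is the smallest possible error for such systems, and how fine must the design be to reach it?

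Related rates are known for other observation schemes. Gobet, Hoffmann and Rei\ss~\cite{GHR} estimate the coefficients of a scalar diffusion from a trajectory observed at a fixed lag. From such data, Nickl~\cite{Nickl} estimates the transition operator of a multivariate diffusion with unknown diffusivity in the $L^2$-operator norm. His exponent is that of nonparametric regression~\cite{Stone}, namely $\beta/(2\beta+n)$ for smoothness $\beta$ in dimension $n$. The work closest to ours is by Chaubet and Divol~\cite{CD}. They estimate eigenfunctions of a weighted Laplacian on a closed manifold from i.i.d.\ samples of the weight, which for a Langevin equation means equilibrium samples. For $n\ge3$ they obtain the minimax exponent $\beta/(2\beta+n-2)$ in $L^q$, $q<\infty$. Their sup-norm bound loses an arbitrarily small power of $N$, and for $n=2$ their upper and lower bounds differ by a logarithmic factor. A similar gain of two dimensions appears for continuous observations in~\cite{DR}. In all these works the data include samples of the invariant law, whereas transitions from fixed starting points provide none.

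In this paper, we answer both questions for Langevin equations with known constant noise and H\"older drift on a smooth domain. We find the minimax sup-norm rate, including all logarithms, and show that no adaptive sampling strategy improves it. We construct an estimator that attains this rate from finitely many fixed starting points in any given open set. For these systems, therefore, the fill distance term can be removed altogether. We further prove that kEDMD with a fixed Sobolev kernel misses the optimal rate by a power of $N$. For $n\ge2$, the faster rate is out of reach for every method once the drift need not be a gradient.

Several ingredients have precedents. The idea that the dynamics depend on the invariant density only through a norm of order $-1$ underlies~\cite{CD}, and perturbation identities for transition operators are used in~\cite{Nickl}. The Fredholm structure of parabolic inverse problems with final-time data is classical~\cite{Isakov}. For Lipschitz stability from finitely many measurements see~\cite{AS}, and for identifiability of drifts from other kinds of partial data see~\cite{AM,Guan}. Our estimator follows the one-step principle~\cite[Section 5.7]{vdV}, and our testing lemma is a variant of those of Assouad and Fano~\cite[Chapter 2]{Tsy}.

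Section~\ref{s:main} contains the setting and the main results. In Section~\ref{s:stab} we show that a finite design determines the invariant density with Lipschitz stability. The estimator is constructed in Section~\ref{s:upper}, the lower bounds are proved in Section~\ref{s:lower}, and Section~\ref{s:concl} lists what remains open.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|_\infty$ for the supremum norm, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $C^\gamma$ for H\"older spaces up to the boundary. Integrals without a domain are Lebesgue integrals over $\Omega$. A dot denotes a time derivative, $B(z,r)$ an open ball, and $\KL$ the Kullback--Leibler divergence. The constants $c,C>0$ may change from line to line. They never depend on $N$ or on the individual drift.

\section{Koopman operator for Langevin dynamics: sampling and error analysis}\label{s:main}

\subsection{The Koopman operator of a reflected diffusion}
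The following assumption is in force throughout.

\begin{assumption}\label{a:main}
$\Omega\subset\R^n$ is a bounded connected open set with $C^\infty$ boundary and volume one. The numbers $T,R>0$, $s\ge1$ and $\beta\in(3,\infty)\setminus\mathbb N$ are fixed and known, and $n/2<s<\beta$. The space of observables is $\bH=H^s(\Omega)$, with any equivalent Hilbert norm.
\end{assumption}

Consider
\[
dX_t=b(X_t)\,dt+\sqrt2\,dW_t
\]
with normal reflection at $\partial\Omega$. Other volumes and other constant scalar noise levels reduce to this case by rescaling space and time. The generator is $L_b=\Delta+b\cdot\nabla$ with Neumann boundary conditions. Let $P^b_t$ be the semigroup and $p^b_t(x,y)$ its density, and write $p^b=p^b_T$. The transition kernel and the Koopman operator are
\[
\rho^b_x(dy)=p^b(x,y)\,dy,\qquad \cK_bf(x)=\int p^b(x,y)f(y)\,dy .
\]
We use the classes of drifts
\[
\cD=\{b:\|b\|_{C^{\beta-2}}\le R\},\qquad \cL=\{b\in\cD: b=-\nabla V\text{ for some }V\}.
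\]
The class $\cL$ describes the Langevin equations. Both classes are compact in the supremum norm. By Lemma~\ref{l:heat} below, $\cK_b$ maps bounded functions into $C^\beta\subset\bH$, uniformly in $b\in\cD$. Hence the invariance hypotheses of~\cite[Theorem 2.6]{HPSW} are satisfied.

An \emph{estimator based on $N$ transitions} successively chooses $N$ starting points. Each choice may depend on the earlier observations and on independent randomization. After choosing $x$, it observes a point whose conditional law given the past is $\rho^b_x$. It then returns a linear operator $\wh\cK$ from $\bH$ to the bounded functions. This covers fixed designs, random designs and a single long trajectory. It does not cover simulations driven by common random numbers. For $\mathcal F\subset\cD$, we measure the error by
\[
\cR(\wh\cK,\mathcal F)=\sup_{b\in\mathcal F}\big(\bE_b\|\wh\cK-\cK_b\|_*^2\big)^{1/2},
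\qquad\text{where}\quad\|S\|_*=\sup_{\|f\|_\bH\le1}\|Sf\|_\infty .
\]
We identify a bounded function $F$ on $\Omega\times\Omega$ with its integral operator, so that $\|F\|_*\le C\|F\|_\infty$.

\subsection{Recap on kernel EDMD with Monte Carlo sampling}
Let $\mathsf k$ be the reproducing kernel of $\bH$, for instance a Wendland or Mat\'ern kernel. For a design $\cX=\{x_1,\dots,x_d\}$ of distinct points and $\lambda\ge0$, put
\[
\mathbf a(x)=\big((\mathsf k(x_i,x_j))_{i,j}+\lambda I\big)^{-1}(\mathsf k(x_j,x))_j\in\R^d,
\qquad R^\lambda_\cX f=\sum_{j=1}^df(x_j)\,\mathbf a_j .
\]
The operator $R^\lambda_\cX$ is a contraction on $\bH$. Given independent samples $Y_{j,l}\sim\rho^b_{x_j}$, the approximant of~\cite{HPSW} reads
\begin{equation}\label{e:kedmd}
\wh\cK^{\rm MC}_\lambda f(x)=\sum_{j=1}^d\mathbf a_j(x)\,\frac1m\sum_{l=1}^m(R^\lambda_\cX f)(Y_{j,l}).
\end{equation}
For Wendland kernels and $\lambda=0$, \cite[Theorem 2.8]{HPSW} bounds its error by $Ch_\cX^{s-n/2}$ plus a sampling term, where $h_\cX=\sup_{x\in\Omega}\min_j|x-x_j|$ is the fill distance. For general transition kernels the design must indeed fill $\Omega$, since $\rho_x$ can be altered smoothly on an unsampled ball without affecting the data.

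\subsection{Main contribution: the optimal rate and the design that it needs}
Define
\begin{equation}\label{e:rate}
\delta_N=\begin{cases}N^{-1/2},&n=1,\\ N^{-1/2}\log N,&n=2,\\ (\log N/N)^{\beta/(2\beta+n-2)},&n\ge3.\end{cases}
\end{equation}

\begin{theorem}[A fixed design suffices]\label{t:upper}
Let $\omega\subset\Omega$ be open and nonempty, and let $x_1,x_2,\dots$ be distinct points that are dense in $\omega$. There are $d\in\mathbb N$ and $C>0$, independent of $N$, with the following property. For all large $N$ there is an estimator $\wh b\in\cL$, computed from at most $N/d$ independent samples of each of $\rho^b_{x_1},\dots,\rho^b_{x_d}$, such that
\[
\sup_{b\in\cL}\Big(\bE_b\sup_{k\ge1}\big\|\cK_{\wh b}^k-\cK_b^k\big\|_*^2\Big)^{1/2}\le C\delta_N .
\]
\end{theorem}

The error is measured on all of $\Omega$ and over all forecast horizons. The numbers $d$ and $C$ depend on the data of Assumption~\ref{a:main} and on the sequence $(x_j)$. They come from a compactness argument and are not explicit. We make no claim about the computational cost of $\wh b$.

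\medskip
\noindent\textbf{Lower bounds.} Neither more design points nor adaptivity improves the rate.

\begin{theorem}[Minimax lower bound]\label{t:lower}
For all large $N$, every estimator based on $N$ transitions satisfies $\cR(\wh\cK,\cL)\ge c\,\delta_N$.
\end{theorem}

Kernel EDMD stays a power of $N$ away from this rate in every dimension.

\begin{theorem}[Lower bound for kEDMD]\label{t:kedmd}
Fix the kernel $\mathsf k$. For all large $N$, all deterministic designs of $d$ points, all $m$ with $dm=N$ and all deterministic $\lambda\ge0$, the approximant~\eqref{e:kedmd} satisfies
\[
\cR(\wh\cK^{\rm MC}_\lambda,\cL)\ge c\,N^{-\beta/(2\beta+n)} .
\]
\end{theorem}

\noindent\textbf{The role of the gradient structure.} For $n=1$ we have $\cD=\cL$. In higher dimensions, the restriction to gradients is essential for the rate~\eqref{e:rate}.

\begin{proposition}\label{p:general}
Let $n\ge2$. For all large $N$, every estimator based on $N$ transitions satisfies $\cR(\wh\cK,\cD)\ge c\,(\log N/N)^{\beta/(2\beta+n)}$. This holds already for the compactly supported divergence-free drifts in $\cD$.
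\end{proposition}

\begin{remark}[The examples of~\cite{HPSW}]
After a time change, the reflected Ornstein--Uhlenbeck and double-well drifts of~\cite{HPSW} lie in $\cL$ for $n=1$, any $\beta$ and large $R$. Appendix D of that paper aims at the accuracy $d^{-3/2}$ on $d$ equispaced points. It obtains this with $m\approx d^7$, and the experiments use $m\approx d^{3/2}$. By Theorem~\ref{t:lower}, no method reaches this accuracy uniformly on $\cL$ unless $m\ge cd^2$. By Theorem~\ref{t:upper}, the corresponding total of $O(d^3)$ transitions is enough, and the design does not have to be refined.
\end{remark}

\section{Stable recovery of the invariant density from a finite design}\label{s:stab}

For $b=-\nabla V\in\cL$, let $\pi_b=e^{-V}/\int e^{-V}$ be the invariant density. Then
\[
\pi_b\ge c,\qquad\|\pi_b\|_{C^{\beta-1}}\le C,\qquad\|\pi_b-\pi_{b'}\|_\infty\le C\|b-b'\|_\infty .
\]
Since $\pi_bL_bu=\dv(\pi_b\nabla u)$, the generator is self-adjoint in $L^2(\pi_b)$, and the kernel
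\[
q^b_t(x,y)=p^b_t(x,y)/\pi_b(y)
\]
is symmetric. When two drifts $b,b'$ are fixed, we drop the index $b$ and mark the objects belonging to $b'$ by a prime. Again, $q=q_T$.

For $x,y\in\oO$, let $u_t=q_t(x,\cdot)$ and $v_t=q'_t(y,\cdot)$. For $0<t\le T/2$, define a function of $z\in\Omega$ by
\[
\gamma^{x,y}_t=\tfrac4T\mathbf 1_{\{t\ge T/4\}}u_{T/2}v_{T/2}
+\big(\nabla u_t\cdot\nabla v_{T-t}+u_t\dot v_{T-t}\big)+\big(\nabla v_t\cdot\nabla u_{T-t}+v_t\dot u_{T-t}\big).
\]
For bounded Borel functions $\mu$ on $\Omega$, put
\begin{equation}\label{e:A}
\begin{aligned}
\cG^{b,b'}\mu(x,y)&=\int_0^{T/2}\!\!\int\gamma_t^{x,y}\mu\,dz\,dt,\\
\cA^{b,b'}\mu(x,y)&=q'(x,y)\mu(y)-\pi(y)\,\cG^{b,b'}\mu(x,y).
\end{aligned}
\end{equation}
The next lemma shows that a change of the invariant density is visible from every single starting point, up to a smoother remainder.

\begin{lemma}\label{l:A}
Let $b,b'\in\cL$, and write $g_t(z)=t^{-n/2}e^{-c|z|^2/t}$.
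\begin{itemize}
\item[(i)] $p'-p=\cA^{b,b'}(\pi'-\pi)$.
\item[(ii)] We have $\|\cG^{b,b'}\mu\|_{C^{1/2}(\oO\times\oO)}\le C\|\mu\|_\infty$ and, for $k=0,1,2$,
\begin{equation}\label{e:gamma}
|\nabla_z^k\gamma^{x,y}_t(z)|\le Ct^{-(k+1)/2}\big(g_t(x-z)+g_t(y-z)\big).
\end{equation}
\item[(iii)] The map $(b,b')\mapsto\cA^{b,b'}\mu$ is Lipschitz for the supremum norms, with constant $C\|\mu\|_\infty$.
\end{itemize}
\end{lemma}

\subsection{Lipschitz stability}
Let $(x_j)$ be as in Theorem~\ref{t:upper}. For a kernel $F$, we record one full row and finitely many moments of finitely many rows:
\[
\cM_dF=\Big(F(x_1,\cdot),\ \Big(\int F(x_j,y)\,y^\alpha\,dy\Big)_{j\le d,\ |\alpha|\le d}\Big).
\]
The norm $\|\cdot\|$ of such a tuple is the largest of the supremum norms of its entries.

\begin{theorem}[Stability on a finite design]\label{t:stab}
There are $d\in\mathbb N$ and $C>0$ such that, for all $b,b'\in\cL$ and all bounded Borel functions $\mu$,
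\begin{align}
\|\pi_{b'}-\pi_b\|_\infty&\le C\|\cM_d(p^{b'}-p^b)\|,\label{e:stab1}\\
\|\mu\|_\infty&\le C\Big(\|\cM_d\cA^{b,b}\mu\|+\Big|\int\mu\Big|\Big).\label{e:stab2}
\end{align}
\end{theorem}

\subsection{Heat kernel estimates}
We use two standard results. First, the Neumann heat kernel obeys the Gaussian bound $p_t(x,y)\le Cg_t(x-y)$ for $t\le T$, with constants depending only on $\Omega$, $T$ and $\|b\|_\infty$~\cite{Daners}. Second, consider a solution of $\dot u=L_bu$ with Neumann condition on a parabolic cylinder intersected with $\Omega$. By the local Schauder estimate~\cite[Chapter IV, \S10]{LSU}, its supremum controls its parabolic $C^\beta$-norm on a smaller cylinder, uniformly in $b\in\cD$.

\begin{lemma}\label{l:heat}
Let $b,b'\in\cD$ and $0<t\le T$.
\begin{itemize}
\item[(a)] $|\nabla_x^kp_t(x,y)|\le Ct^{-k/2}g_t(x-y)$ for $k\le3$. Moreover, $\|p(\cdot,y)\|_{C^\beta}\le C$ and $p\ge c$.
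\item[(b)] $|\nabla_x^k(p_t'-p_t)(x,y)|\le C\|b'-b\|_\infty t^{-k/2}g_t(x-y)$ for $k\le1$. For $t\ge T/2$, also $|\dot p'_t-\dot p_t|\le C\|b'-b\|_\infty$.
\item[(c)] If $b,b'\in\cL$, then (a) and (b) hold for $q_t$ in either variable, and $|\nabla_x\nabla_yq_t|\le Ct^{-1}g_t(x-y)$. For $t\ge T/2$, all derivatives of $q_t$ and $\dot q_t$ of order at most three in each variable are bounded by $C$.
\end{itemize}
\end{lemma}

\begin{proof}
The upper bounds in (a) follow from the Gaussian bound and the Schauder estimate, rescaled to cylinders of radius $\sqrt t/2$. For (b), we use Duhamel's formula
\begin{equation}\label{e:duhamel}
p_t'(x,y)-p_t(x,y)=\int_0^t\!\!\int p_\tau(x,z)\,(b'-b)(z)\cdot\nabla_zp'_{t-\tau}(z,y)\,dz\,d\tau .
\end{equation}
Together with (a) and $g_\tau*g_{t-\tau}\le Cg_t$, it gives the first claim. For the second, split the integral at $\tau=T/4$ and substitute $\tau\mapsto t-\tau$ in the upper part. Differentiation in $t$ then produces one boundary term, and otherwise acts only on kernels at times at least $T/4$. At such times, $\dot p=L_bp$ and $\nabla\dot p'$ are bounded by (a). All terms are therefore at most $C\|b'-b\|_\infty$.

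Each $p^b$ is continuous and positive on $\oO\times\oO$ by the strong maximum principle and Hopf's lemma. The lower bound is uniform by (b) and the compactness of $\cD$.

The first claim of (c) follows from the definition and the symmetry of $q_t$. The others follow by differentiating
\begin{align*}
q_t(x,y)&=\int q_{t/2}(x,z)\,q_{t/2}(z,y)\,\pi(z)\,dz,\\
q_t(x,y)&=\iint p_{T/8}(x,z)\,q_{t-T/4}(z,z')\,p_{T/8}(y,z')\,dz\,dz'\qquad(t\ge T/2).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{l:A} and Theorem~\ref{t:stab}}

\begin{proof}[Proof of Lemma~\ref{l:A}]
(i) Let $\mu=\pi'-\pi$. Green's formula gives $\int\pi'(\nabla u_t\cdot\nabla v_{T-t}+u_t\dot v_{T-t})=0$. Hence
\[
\frac d{dt}\int\pi u_tv_{T-t}=-\int\pi(\nabla u_t\cdot\nabla v_{T-t}+u_t\dot v_{T-t})
=\int\mu(\nabla u_t\cdot\nabla v_{T-t}+u_t\dot v_{T-t}).
\]
As $t\to0$, the integral on the left tends to $q'(x,y)$. Thus
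\[
\int\pi u_{T/2}v_{T/2}-q'(x,y)=\int_0^{T/2}\!\!\int\mu(\nabla u_t\cdot\nabla v_{T-t}+u_t\dot v_{T-t})\,dz\,dt .
\]
Subtract the same identity with $(b,x)$ and $(b',y)$ interchanged. This gives $q-q'=\cG^{b,b'}\mu$, and (i) follows from $p'-p=q'\mu(y)+\pi(y)(q'-q)$.

(ii) The product rule and Lemma~\ref{l:heat}(c) give~\eqref{e:gamma}. They also give $\|\gamma_t^{x,y}\|_1\le Ct^{-1/2}$ and $\|\nabla_{x,y}\gamma^{x,y}_t\|_1\le Ct^{-1}$. Moving $(x,y)$ by a distance $r$ therefore changes $\gamma_t^{x,y}$ in $L^1$ by at most $C\min\{t^{-1/2},r/t\}\le Cr^{1/2}t^{-3/4}$. This is integrable in $t$.

(iii) By Lemma~\ref{l:heat}(c), $\gamma^{x,y}_t\in L^1$ depends on $(b,b')$ with Lipschitz constant $Ct^{-1/2}$. The factors $\pi$ and $q'$ are bounded and Lipschitz in the drifts as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:stab}]
\noindent\textbf{Step 1: Compactness.} Suppose that the theorem is false. By Lemma~\ref{l:A}(i), for every $d$ there are $b_d,b_d'\in\cL$, $\varepsilon_d\ge0$ and $\mu_d$ with
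\[
\|\mu_d\|_\infty=1,\qquad\pi_{b'_d}-\pi_{b_d}=\varepsilon_d\mu_d,\qquad
\|\cM_d\cA^{b_d,b_d'}\mu_d\|+\Big|\int\mu_d\Big|\le\frac1d .
\]
Here $\varepsilon_d>0$ if~\eqref{e:stab1} fails, and otherwise $\varepsilon_d=0$ and $b_d=b_d'$. Along a subsequence, $b_d\to b$ and $b_d'\to b'$ uniformly, and $\varepsilon_d\to\varepsilon$. By Lemma~\ref{l:A}(ii) and the Arzel\`a--Ascoli theorem, we may also assume that $\cG^{b_d,b_d'}\mu_d$ converges uniformly. Solving~\eqref{e:A} at $x=x_1$ gives
\[
\mu_d=\frac{\cA^{b_d,b_d'}\mu_d(x_1,\cdot)+\pi_{b_d}\,\cG^{b_d,b_d'}\mu_d(x_1,\cdot)}{q^{b_d'}(x_1,\cdot)} .
\]
So $\mu_d$ converges uniformly to a continuous function $\mu$ with $\|\mu\|_\infty=1$. By Lemma~\ref{l:A}(iii), all moments of all rows $\cA^{b,b'}\mu(x_j,\cdot)$ vanish. Therefore
\begin{equation}\label{e:null}
\pi'-\pi=\varepsilon\mu,\qquad\int\mu=0,\qquad\cA^{b,b'}\mu=0\quad\text{on }\omega\times\Omega .
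\end{equation}
We show that~\eqref{e:null} forces $\mu=0$, which is a contradiction.

\medskip
\noindent\textbf{Step 2: $\mu/\pi'$ is constant on $\omega$.} Let $x,y\in\omega$. If $\varepsilon>0$, then $p(x,y)=p'(x,y)$, that is, $\pi(y)/\pi'(y)=q'(x,y)/q(x,y)$. The right side is symmetric in $x$ and $y$. So $\pi/\pi'$ is constant on $\omega$, and hence so is $\mu/\pi'$. If $\varepsilon=0$, then $b=b'$ and $\mu(y)/\pi(y)=\cG^{b,b}\mu(x,y)/q(x,y)$. The right side is again symmetric.

\medskip
\noindent\textbf{Step 3: Testing with an eigenfunction.} Let $L'\psi=-\kappa\psi$ with $\kappa>0$. Define a bounded functional on $H^1(\Omega)$ by
\[
\ell(u)=\int\mu\,(\nabla u\cdot\nabla\psi-\kappa u\psi).
\]
The same integral with $\pi'$ in place of $\mu$ vanishes for every $u$. By Step 2, $\ell$ thus vanishes on $C_c^\infty(\omega)$. Let $\phi$ be bounded and $U_t=P_t\phi$. We claim that
\begin{equation}\label{e:test}
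\iint\pi(x)\phi(x)\,\cA^{b,b'}\mu(x,y)\,\psi(y)\,dx\,dy=-\int_0^Te^{-\kappa(T-t)}\ell(U_t)\,dt .
\end{equation}
If $\varepsilon>0$, the left side equals $\varepsilon^{-1}(e^{-\kappa T}\int\pi\phi\psi-\int\pi U_T\psi)$ by Lemma~\ref{l:A}(i). The claim then follows from
\[
\frac d{dt}\Big(e^{\kappa t}\int\pi U_t\psi\Big)=-e^{\kappa t}\int\pi(\nabla U_t\cdot\nabla\psi-\kappa U_t\psi)=\varepsilon e^{\kappa t}\ell(U_t).
\]
If $\varepsilon=0$, integration against $\pi(x)\phi(x)\pi(y)\psi(y)$ replaces $u_t$ by $U_t$ and $v_t$ by $e^{-\kappa t}\psi$. Integrate the term $\int_{T/2}^Te^{-\kappa(T-t)}\dot U_t\psi\,dt$ by parts. Then $\int_0^{T/2}\gamma_t^{x,y}\,dt$ turns into
\[
U_T\psi+\int_0^Te^{-\kappa(T-t)}(\nabla U_t\cdot\nabla\psi-\kappa U_t\psi)\,dt .
\]
The first term of $\cA^{b,b}\mu$ contributes $\int\mu U_T\psi$, so~\eqref{e:test} holds in this case too.

\medskip
\noindent\textbf{Step 4: Continuation in time.} Let $\phi\in C_c^\infty(\omega)$ and apply~\eqref{e:test} to $(L+\kappa)\phi$, which is supported in $\omega$. By~\eqref{e:null},
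\[
0=\int_0^T\frac d{dt}\big(e^{\kappa t}\ell(P_t\phi)\big)\,dt=e^{\kappa T}\ell(P_T\phi)-\ell(\phi)=e^{\kappa T}\ell(P_T\phi).
\]
Each $L^kP_T$ is bounded from $L^2$ to $H^1$. Thus $\ell\circ P_T$ vanishes on $L^2(\omega)$. If $\ell\circ L^kP_T$ vanishes on $L^2(\omega)$, inserting $L\phi$ and using density shows the same for $k+1$. Consequently all derivatives of $t\mapsto\ell(P_t\phi)$ vanish at $T$. This function is real analytic on $(0,\infty)$, because $L$ is self-adjoint and nonpositive. So it vanishes identically.

As $t\to\infty$, $P_t\phi$ tends in $H^1$ to the constant $\int\pi\phi$. Choosing $\int\pi\phi\ne0$, we obtain $0=\ell(1)=-\kappa\int\mu\psi$. Together with $\int\mu=0$, this shows that $\mu/\pi'$ is orthogonal in $L^2(\pi')$ to a complete system of eigenfunctions of $L'$. Hence $\mu=0$.
\end{proof}

\section{Error bound for a fixed design}\label{s:upper}

Fix $d$ as in Theorem~\ref{t:stab} and write $\cM=\cM_d$. Let $m=\lfloor N/(2d)\rfloor$. We draw two independent batches, each with $m$ samples per design point. The first batch gives a pilot estimate of the drift, and the second gives a linear correction. The true drift is $b\in\cL$.

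Let $\eta$ be the largest power of two with $\eta^{2\beta+n-2}\le(\log m)/m$. In every dimension,
\begin{equation}\label{e:eta}
\eta^\beta+m^{-1/2}\le C\delta_N .
\end{equation}
Partition $\Omega$ into cells of diameter at most $2\eta$, each containing a ball of radius $c\eta$. For $n\ge2$ take the Voronoi cells of a maximal $\eta$-separated set, and for $n=1$ take dyadic intervals. Let $\Pi$ be the $L^2$-projection onto cellwise polynomials of degree at most $\lfloor\beta\rfloor$. Its kernel is bounded by $C\eta^{-n}$ and vanishes unless both arguments lie in the same cell. So $\Pi$ is uniformly bounded on $L^1$ and $L^\infty$. Local polynomial approximation of an extension of $f$ gives
\begin{equation}\label{e:jackson}
\|f-\Pi f\|_\infty\le C\eta^{\beta-1}\|f\|_{C^{\beta-1}},\qquad\|f-\Pi f\|_1\le C\eta^k\|f\|_{W^{k,1}}\quad(k=0,1,2).
\end{equation}

We use Bernstein's inequality and a union bound in the following form. Suppose that each of $Z_1,\dots,Z_M$ is an average of $m$ i.i.d.\ centered variables with variance at most $v$ and modulus at most $B$. Then
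\begin{equation}\label{e:bern}
\big(\bE\max_i|Z_i|^4\big)^{1/4}\le C\sqrt{\frac{v\log(2M)}m}+C\,\frac{B\log(2M)}m .
\end{equation}

\subsection{Pilot step: fitting the data}
Put $\bar p=p^b(x_1,\cdot)=\pi_b\,q^b(x_1,\cdot)$, which is bounded in $C^{\beta-1}$. From the samples $Y_1,\dots,Y_m$ of one batch at $x_1$, form
\[
\wh p=\frac1m\sum_{l=1}^m\Pi(\cdot,Y_l).
\]
Its mean is $\Pi\bar p$. In a cellwise orthogonal basis normalized in $L^\infty$, it has $O(\eta^{-n})$ coefficients, each with $v,B\le C\eta^{-n}$. By~\eqref{e:bern},
\begin{equation}\label{e:dens}
\big(\bE\|\wh p-\Pi\bar p\|_\infty^4\big)^{1/4}\le C\sqrt{\frac{\log(2/\eta)}{m\eta^n}}+C\,\frac{\log(2/\eta)}{m\eta^n}.
\end{equation}
For $i=1,2$, let $\wh D_i$ be the estimate of $\cM p^b$ that consists of $\wh p$ and the empirical moments of batch~$i$. The moments have errors $O(m^{-1/2})$ in $L^4(\bP)$. With~\eqref{e:jackson}, \eqref{e:dens} and the choice of $\eta$, we get $\bE\|\wh D_i-\cM p^b\|^4\le C\eta^{4(\beta-1)}$.

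Let $\tilde b\in\cL$ minimize $\|\cM p^{\tilde b}-\wh D_1\|$ up to $1/m$. Here and below, near-minimizers are made measurable by taking the first admissible element of a fixed countable dense set. Put $\mu=\pi_b-\pi_{\tilde b}$. By~\eqref{e:stab1},
\[
\bE\|\mu\|_\infty^4\le C\eta^{4(\beta-1)}.
\]
For the rest of this section, $\cA=\cA^{\tilde b,\tilde b}$, $\cG=\cG^{\tilde b,\tilde b}$ and $\tilde q=q^{\tilde b}$. Lemma~\ref{l:A}(i) and (iii) give
\begin{equation}\label{e:lin}
p^b=p^{\tilde b}+\cA\mu+r,\qquad\|r\|_\infty\le C\|b-\tilde b\|_\infty\|\mu\|_\infty .
\end{equation}
Since $b=\nabla\log\pi_b$ and $\|\mu\|_{C^{\beta-1}}\le C$, interpolation yields
\[
\|b-\tilde b\|_\infty\le C\|\mu\|_{C^1}\le C\|\mu\|_\infty^{(\beta-2)/(\beta-1)}.
\]
As $\beta>3$, it follows that
\begin{equation}\label{e:rem}
(\bE\|r\|_\infty^2)^{1/2}\le C\eta^{2\beta-3}\le C\eta^\beta .
\end{equation}

\subsection{Correction step: solving the linearized problem}
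On the separable space of functions that are uniformly continuous on each cell, define
\[
\Phi(\nu)=\|\cM(p^{\tilde b}+\cA\nu)-\wh D_2\|+\Big|\int\nu\Big| .
\]
Let $\wh\mu$ minimize $\Phi$ up to $1/m$, and set $\wh F=p^{\tilde b}+\cA\wh\mu$. From now on $\wh p$ refers to the second batch, and
\[
e=\wh p-\bar p,\qquad\xi=e/\tilde q(x_1,\cdot),\qquad Z=\|e\|_{\bH^*}+\|\cG\xi\|_\infty ,
\]
where $\|e\|_{\bH^*}=\sup_{\|f\|_\bH\le1}|\int ef|$. We will see that $\xi$ is the leading part of the error $\wh\mu-\mu$. It affects the Koopman operator only through $Z$.

\begin{lemma}\label{l:noise}
$(\bE Z^2)^{1/2}\le C\delta_N$.
\end{lemma}

\begin{proof}
We condition on the first batch. All bounds are uniform in $\tilde b$.

\medskip
\noindent\textbf{Step 1: Bias.} We have $\cG\xi(x,y)=\int eG_{x,y}$ with $G_{x,y}=\tilde q(x_1,\cdot)^{-1}\int_0^{T/2}\gamma_t^{x,y}\,dt$. By~\eqref{e:gamma} and~\eqref{e:jackson},
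\begin{equation}\label{e:G}
\|G_{x,y}-\Pi G_{x,y}\|_1\le C\int_0^{T/2}\min\{t^{-1/2},\eta^2t^{-3/2}\}\,dt\le C\eta .
\end{equation}
Since $s\ge1$, also $\|f-\Pi f\|_1\le C\eta$ for $\|f\|_\bH\le1$. For $G=G_{x,y}$ or $G=f$, orthogonality gives
\[
\Big|\int(\Pi\bar p-\bar p)G\Big|=\Big|\int(\Pi\bar p-\bar p)(G-\Pi G)\Big|\le C\eta^\beta .
\]

\noindent\textbf{Step 2: Fluctuation in $\bH^*$.} The functional $\wh p-\Pi\bar p$ is the centered average of the i.i.d.\ functionals $f\mapsto(\Pi f)(Y_l)$. These are bounded in the Hilbert space $\bH^*$. Hence $\bE\|\wh p-\Pi\bar p\|^2_{\bH^*}\le C/m$.

\medskip
\noindent\textbf{Step 3: Fluctuation of $\cG\xi$ for $n\ge2$.} It remains to bound the supremum of
\[
S(x,y)=\int(\wh p-\Pi\bar p)\,G_{x,y},
\]
which is the centered average of $(\Pi G_{x,y})(Y_l)$. Integrating~\eqref{e:gamma} in $t$ gives $|G_{x,y}(z)|\le C|x-z|^{1-n}+C|y-z|^{1-n}$. Therefore
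\[
|\Pi G_{x,y}(z)|\le C(\eta+|x-z|)^{1-n}+C(\eta+|y-z|)^{1-n}.
\]
So we may take $B=C\eta^{1-n}$, with $v=C\log(2/\eta)$ for $n=2$ and $v=C\eta^{2-n}$ for $n\ge3$. By Lemma~\ref{l:A}(ii), $\|S\|_{C^{1/2}}\le C\eta^{-n}\le Cm$. Restricting $(x,y)$ to a net of mesh $m^{-4}$ thus costs at most $C/m$. Now~\eqref{e:bern} yields
\[
(\bE\|S\|_\infty^2)^{1/2}\le C\sqrt{\frac{v\log m}{m}}+C\eta^{1-n}\frac{\log m}m .
\]
The first term is $O(m^{-1/2}\log m)$ for $n=2$ and $O(\eta^\beta)$ for $n\ge3$. The second is $O(\eta^{2\beta-1})$.

\medskip
\noindent\textbf{Step 4: Fluctuation of $\cG\xi$ for $n=1$.} Let $\Pi_k$ be the projection for the dyadic intervals of length $2^{-k}$, let $\Pi_{-1}=0$, and write $\eta=2^{-J}$. The ranges are nested, so
\[
S(x,y)=\sum_{k=0}^J\int\Pi_k(\wh p-\bar p)\cdot(\Pi_k-\Pi_{k-1})G_{x,y}.
\]
The estimates~\eqref{e:dens} and~\eqref{e:G} hold at every scale $2^{-k}$. Hence
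\[
(\bE\|S\|_\infty^2)^{1/2}\le C\sum_{k=0}^J2^{-k}\Big(\sqrt{\frac{(k+1)2^k}m}+\frac{(k+1)2^k}m\Big)\le Cm^{-1/2}.
\]
In all cases the lemma follows from~\eqref{e:eta}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}
The functions $\tilde q(x,\cdot)/\tilde q(x_1,\cdot)$ and $1/\tilde q(x_1,\cdot)$ are bounded in $C^\beta$. Since $s<\beta$, they are uniformly bounded multipliers of $\bH$. By~\eqref{e:A},
\[
\|\cA\xi\|_*+\Big|\int\xi\Big|\le CZ,\qquad\cA\xi(x_1,\cdot)=e-\pi_{\tilde b}\,\cG\xi(x_1,\cdot).
\]
We evaluate $\Phi$ at $\mu+\xi$. By~\eqref{e:lin}, $p^{\tilde b}+\cA(\mu+\xi)=p^b+\cA\xi-r$. In the row at $x_1$, the noise cancels because $\bar p+e=\wh p$. The moments of $\cA\xi$ are controlled by $\|\cA\xi\|_*$, since monomials lie in $\bH$. Let $E$ be the largest error of the empirical moments in $\wh D_2$. Then
\[
\Phi(\mu+\xi)\le C(Z+E+\|r\|_\infty).
\]
By~\eqref{e:stab2} and the triangle inequality,
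\[
\|\wh\mu-\mu-\xi\|_\infty\le C\big(\Phi(\wh\mu)+\Phi(\mu+\xi)\big)\le C(Z+E+\|r\|_\infty+1/m).
\]
Now $\wh F-p^b=\cA(\wh\mu-\mu-\xi)+\cA\xi-r$, and $\cA$ is bounded for the supremum norms. Lemma~\ref{l:noise}, \eqref{e:eta} and~\eqref{e:rem} give $\bE\|\wh F-\cK_b\|_*^2\le C\delta_N^2$.

Finally, let $\wh b\in\cL$ minimize $\|\cK_{\wh b}-\wh F\|_*$ up to $1/m$. Then $\|\cK_{\wh b}-\cK_b\|_*\le2\|\wh F-\cK_b\|_*+1/m$. For the powers, write
\[
\cK_{\wh b}^k-\cK_b^k=\sum_{j=0}^{k-1}\cK_{\wh b}^{k-1-j}(\cK_{\wh b}-\cK_b)\cK_b^j .
\]
The first factor is a contraction for the supremum norm, and the second annihilates constants. Since $p^b\ge c$, the operator $\cK_b$ shrinks $\sup f-\inf f$ by the factor $1-c$. It also maps bounded functions boundedly into $\bH$. So $\cK_b^jf$ lies within $\bH$-distance $C(1-c)^j\|f\|_\bH$ of a constant. Summing over $j$ gives $\sup_k\|\cK_{\wh b}^k-\cK_b^k\|_*\le C\|\cK_{\wh b}-\cK_b\|_*$. \qed

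\section{Lower bounds}\label{s:lower}

\subsection{A testing lemma for adaptive sampling}
For $\theta\in\{0,1\}^M$, let $\theta^k$ be $\theta$ with its $k$-th entry flipped.

\begin{lemma}\label{l:test}
Let $\mathcal F=\{b_\theta:\theta\in\{0,1\}^M\}$. Suppose that $\|\cK_{b_\theta}-\cK_{b_{\theta'}}\|_*\ge D>0$ for $\theta\ne\theta'$, and that
\[
I:=\sup_{x,\theta}\sum_{k=1}^M\KL\big(\rho_x^{b_\theta}\,\big\|\,\rho_x^{b_{\theta^k}}\big)<\frac{M\log(2M)}{2N}.
\]
Then every estimator based on $N$ transitions has $\cR(\wh\cK,\mathcal F)>D/4$.
\end{lemma}

\begin{proof}
Suppose not. Let $\bP_\theta$ be the law of the experiment under $b_\theta$, and let $\wh\theta$ index the operator nearest to $\wh\cK$. By Chebyshev's inequality, $\bP_\theta(\wh\theta=\theta)\ge3/4$. The data processing inequality gives
\[
\KL(\bP_\theta\|\bP_{\theta^k})\ge-\tfrac34\log\bP_{\theta^k}(\wh\theta=\theta)-\log2 .
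\]
The mean of $\bP_{\theta^k}(\wh\theta=\theta)$ over all $(\theta,k)$ equals the mean of $\bP_\theta(\wh\theta=\theta^k)$, which is at most $1/(4M)$. By Jensen's inequality, the mean divergence is at least $\frac34\log(4M)-\log2\ge\frac12\log(2M)$. On the other hand, the rule for choosing starting points does not depend on $\theta$. The chain rule therefore gives $\sum_k\KL(\bP_\theta\|\bP_{\theta^k})\le NI$. This is a contradiction.
\end{proof}

\subsection{Local perturbations of reflected Brownian motion}\label{s:bumps}
Let $f$ be a nonconstant Neumann eigenfunction, $\Delta f=-\kappa f$, with $\|f\|_\bH=1$. After a rotation, $\partial_1f\ge c$ on some ball $B$ with closure in $\Omega$. Its radius $\varrho\le1$ is fixed in Lemma~\ref{l:sep}. For $\eta\le\varrho/2$, choose a maximal family of disjoint balls $B(z_k,2\eta)\subset B$, $k=1,\dots,M$. Then $c\eta^{-n}\le M\le C\eta^{-n}$, and
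\begin{equation}\label{e:chi}
\chi_k(x)=(1+|x-z_k|/\eta)^{-n}\quad\text{satisfies}\quad\sum_k\chi_k^2\le C,\qquad\|\chi_k\|_2^2\le C\eta^n .
\end{equation}

Let $\Psi\in C_c^\infty(B(0,\eta);\R^n)$ be either a gradient or divergence free. Suppose that $\Psi(0)=\delta e_1$ and $\|\Psi\|_\infty\le C_0\delta$, where $e_1$ is the first unit vector, $\delta>0$, and $C_0$ is a fixed constant. Put
\[
\Psi_\theta=\sum_k\theta_k\Psi(\cdot-z_k),\qquad\pi_\theta=1-\dv\Psi_\theta,\qquad b_\theta=-\Delta\Psi_\theta/\pi_\theta .
\]
In the gradient case, $b_\theta=\nabla\log\pi_\theta$, and $\pi_\theta$ is the invariant density. In the other case, $b_\theta$ is divergence free and compactly supported, so that $p_t^{b_\theta}(x,y)=p_t^{-b_\theta}(y,x)$.

\begin{lemma}[Separation]\label{l:sep}
There are $\varrho,\varepsilon_0>0$ such that the conditions
\begin{equation}\label{e:small}
\|\Psi\|_{C^\beta}\le\varepsilon_0,\qquad\|\Psi\|_{C^1}\|\Psi\|_{C^2}\le\varepsilon_0\delta
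\end{equation}
imply $b_\theta\in\cD$, and $|\cK_{b_\theta}f(z_k)-\cK_{b_{\theta'}}f(z_k)|\ge c\delta$ whenever $\theta_k\ne\theta_k'$.
\end{lemma}

\begin{proof}
The supports are disjoint, so $\|\Psi_\theta\|_{C^\beta}\le C\varepsilon_0$, and $b_\theta\in\cD$ for small $\varepsilon_0$. The function $F=f+\Psi_\theta\cdot\nabla f$ satisfies the Neumann condition. A direct computation gives
\[
(L_{b_\theta}+\kappa)F=(b_\theta+\Delta\Psi_\theta)\cdot\nabla f+b_\theta\cdot\nabla(\Psi_\theta\cdot\nabla f)+2\dv(\nabla^2f\,\Psi_\theta)+2\kappa\,\Psi_\theta\cdot\nabla f .
\]
The first two terms are bounded by $C\|\Psi\|_{C^1}\|\Psi\|_{C^2}\le C\varepsilon_0\delta$. Write $P_t=P_t^{b_\theta}$. In both cases for $\Psi$, Lemma~\ref{l:heat} yields $|\nabla_yp_t(x,y)|\le Ct^{-1/2}g_t(x-y)$. Moreover,
\[
\int_Bg_t(x-y)\,dy\le C\min\{1,\varrho^nt^{-n/2}\}\le C\varrho^{1/2}t^{-1/4}.
\]
After an integration by parts in the first term, we obtain
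\[
\|P_t\dv(\nabla^2f\,\Psi_\theta)\|_\infty+\|P_t(\Psi_\theta\cdot\nabla f)\|_\infty\le C\delta\varrho^{1/2}t^{-3/4}.
\]
Insert these bounds into
\[
P_Tf-e^{-\kappa T}F=\int_0^Te^{-\kappa(T-t)}P_t(L_{b_\theta}+\kappa)F\,dt-P_T(\Psi_\theta\cdot\nabla f).
\]
This gives $\|\cK_{b_\theta}f-e^{-\kappa T}F\|_\infty\le C(\varrho^{1/2}+\varepsilon_0)\delta$, with $C$ independent of $\varrho$ and $\varepsilon_0$. Since $F(z_k)=f(z_k)+\theta_k\delta\,\partial_1f(z_k)$, the claim follows for small $\varrho$ and $\varepsilon_0$.
\end{proof}

\begin{lemma}[Cancellation]\label{l:cancel}
Fix $x,y$, and let $(\gamma_t)_{0<t\le T/2}$ be any family of functions that satisfies~\eqref{e:gamma} for $k=0,1$. If $w$ has mean zero and is supported in $B(z_k,\eta')$ with $\eta'\le\eta$, then
\[
\Big|\int_0^{T/2}\!\!\int\gamma_tw\,dz\,dt\Big|\le C\eta'\|w\|_\infty\big(\chi_k(x)+\chi_k(y)\big).
\]
\end{lemma}

\begin{proof}
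Since $\chi_k$ increases with $\eta$, we may assume $\eta'=\eta$. As $w$ has mean zero,
\[
\Big|\int\gamma_tw\Big|\le C\|w\|_\infty\min\Big\{t^{-1/2},\ \eta^{n+1}\sup_{B(z_k,\eta)}|\nabla\gamma_t|\Big\}.
\]
The supremum is at most $Ct^{-1-n/2}$, so the time integral of the minimum is at most $C\eta$. This proves the claim if $a=\min\{|x-z_k|,|y-z_k|\}\le2\eta$. Otherwise, the supremum is at most $Ct^{-1-n/2}e^{-ca^2/t}$, and the time integral is at most $C\eta^{n+1}a^{-n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower} and Proposition~\ref{p:general}}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Fix $\zeta\in C_c^\infty(B(0,1))$ with $\zeta(z)=z\cdot e_1$ for $|z|\le1/2$. Let $\varepsilon>0$ be a small constant and $J=\lfloor(\log_2N)/(8\beta)\rfloor$. We use the following gradient fields.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccccc}
\toprule
&$\eta$&$\delta$&$\Psi$&$\|\dv\Psi\|_2^2$\\
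\midrule
$n=1$&$\varrho/2$&$\varepsilon N^{-1/2}$&$\delta(\nabla\zeta)(\cdot/\eta)$&$C\delta^2$\\
$n=2$&$2^{-J}$&$\varepsilon JN^{-1/2}$&$\frac\delta J\sum_{j=J}^{2J-1}(\nabla\zeta)(2^j\,\cdot)$&$C\delta^2/J$\\
$n\ge3$&$(\log N/N)^{1/(2\beta+n-2)}$&$\varepsilon\eta^\beta$&$\delta(\nabla\zeta)(\cdot/\eta)$&$C\delta^2\eta^{n-2}$\\
\bottomrule
\end{tabular}
\end{center}
For $n=2$, the last column uses that the functions $(\Delta\zeta)(2^j\,\cdot)$ are supported in disjoint annuli.

We check~\eqref{e:small}. For $n=1$ it is clear for large $N$. For $n\ge3$, we have $\|\Psi\|_{C^\beta}\le C\varepsilon$ and $\|\Psi\|_{C^1}\|\Psi\|_{C^2}\le C\varepsilon\eta^{\beta-3}\delta$. For $n=2$, we have $\|\Psi\|_{C^\beta}\le C\varepsilon N^{-1/2}4^{J\beta}\le C\varepsilon N^{-1/4}$, whose square is at most $C\varepsilon\delta$. So Lemma~\ref{l:sep} applies for small $\varepsilon$. It shows that $b_\theta\in\cL$ and that the Koopman operators are separated by $D=c\delta\ge c\varepsilon\delta_N$.

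Next let $b=b_\theta$, $b'=b_{\theta^k}$ and $w=\pi'-\pi=\pm\dv\Psi(\cdot-z_k)$. Apply Lemma~\ref{l:cancel} to $w$, or for $n=2$ to each of its $J$ summands. This gives
\begin{equation}\label{e:Gw}
|\cG^{b,b'}w(x,y)|\le C\delta\big(\chi_k(x)+\chi_k(y)\big).
\end{equation}
The Kullback--Leibler divergence is bounded by the $\chi^2$-divergence, and $p'\ge c$. By Lemma~\ref{l:A}(i),
\[
\KL(\rho_x^b\|\rho_x^{b'})\le C\|(p'-p)(x,\cdot)\|_2^2\le C\|\dv\Psi\|_2^2+C\delta^2\big(\chi_k(x)^2+\eta^n\big).
\]
Summing over $k$ and using~\eqref{e:chi}, we get $I\le C(M\|\dv\Psi\|_2^2+\delta^2)$. In the three cases, $NI$ is therefore at most $C\varepsilon^2$, $C\varepsilon^2(MJ+J^2)$ and $C\varepsilon^2M\log N$, respectively. Each of these is at most $C\varepsilon^2M\log(2M)$ for large $N$. For small $\varepsilon$, Lemma~\ref{l:test} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:general}]
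Fix a divergence-free $\Psi^0\in C_c^\infty(B(0,1);\R^n)$ with $\Psi^0(0)=e_1$. Let $\eta=(\log N/N)^{1/(2\beta+n)}$, $\delta=\varepsilon\eta^\beta$ and $\Psi=\delta\Psi^0(\cdot/\eta)$. As before, Lemma~\ref{l:sep} gives the separation $c\delta$.

For $b=b_\theta$ and $b'=b_{\theta^k}$, the field $b'-b=\pm\Delta\Psi(\cdot-z_k)$ is divergence free. Integrating by parts in~\eqref{e:duhamel} for $\tau>T/2$, we obtain
\[
(p'-p)(x,y)=\int_0^{T/2}\!\!\int(b'-b)\cdot H_t\,dz\,dt,\qquad
H_t=p_t(x,\cdot)\nabla p'_{T-t}(\cdot,y)-p'_t(\cdot,y)\nabla p_{T-t}(x,\cdot).
\]
One more integration by parts pairs the entries of $\nabla\Psi(\cdot-z_k)$, which have mean zero, with the entries of $\nabla H_t$. The latter satisfy~\eqref{e:gamma} for $k=0,1$, because Lemma~\ref{l:heat}(a) now holds in both variables. Lemma~\ref{l:cancel} gives $|p'-p|(x,y)\le C\delta(\chi_k(x)+\chi_k(y))$. Hence $NI\le CN\delta^2\le C\varepsilon^2M\log(2M)$, and Lemma~\ref{l:test} applies.
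\end{proof}

\subsection{Proof of Theorem~\ref{t:kedmd}}
Write $\wh\cK=\wh\cK^{\rm MC}_\lambda$ and $\cR=\cR(\wh\cK,\cL)$. We may assume that $\cR$ is smaller than any prescribed constant, since otherwise there is nothing to prove.

\medskip
\noindent\textbf{Step 1: An observable that is not flattened.} Take two linearly independent nonconstant Neumann eigenfunctions $f_1,f_2$ of unit $\bH$-norm. Put $\tilde f_i=R_\cX^\lambda f_i$ and $\bar f_i=\int\tilde f_i$. For the drift $b=0$,
\[
\bE_0\wh\cK f_i=\bar f_i\,R_\cX^\lambda1+R_\cX^\lambda\cK_0(\tilde f_i-\bar f_i).
\]
Since $\cK_0$ maps $L^2$ boundedly into $\bH$, the last term is at most $C\|\tilde f_i-\bar f_i\|_2$ in the supremum norm. So $\cK_0f_i$ lies within $\cR+C\|\tilde f_i-\bar f_i\|_2$ of the span of $R_\cX^\lambda1$. The fixed, linearly independent functions $\cK_0f_1$ and $\cK_0f_2$ cannot both be arbitrarily close to one line through the origin. Hence $\|\tilde f_i-\bar f_i\|_2\ge c$ for some $i$. We write $f=f_i$ and $\tilde f=\tilde f_i$, and note that $\|\tilde f\|_{H^1}\le C$.

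\medskip
\noindent\textbf{Step 2: The variance bounds the weights.} As $p^0\ge c$, the variance of $\tilde f$ under each $\rho^0_{x_j}$ is at least $c$. By~\eqref{e:kedmd} and independence,
\begin{equation}\label{e:weights}
\cR^2\ge\operatorname{Var}_0\big(\wh\cK f(x)\big)\ge c\,|\mathbf a(x)|^2/m\qquad\text{for all }x,
\end{equation}
where $|\cdot|$ is the Euclidean norm.

\medskip
\noindent\textbf{Step 3: A perturbation that the weights miss.} We use Section~\ref{s:bumps} for this $f$, with $\eta=N^{-1/(2\beta+n)}$, $\delta=\varepsilon\eta^\beta$ and $\Psi=\delta(\nabla\zeta)(\cdot/\eta)$. Condition~\eqref{e:small} holds for a small constant $\varepsilon$. Let $b_k\in\cL$ be the drift in which only the $k$-th perturbation is present, and put $Q_k=(\cK_{b_k}-\cK_0)\tilde f$. By Lemma~\ref{l:A}(i), an integration by parts and~\eqref{e:Gw},
\begin{align*}
|Q_k(x)|&\le\Big|\int\Psi(\cdot-z_k)\cdot\nabla\big(q^{b_k}(x,\cdot)\tilde f\big)\Big|+C\delta\int\big(\chi_k(x)+\chi_k(y)\big)|\tilde f(y)|\,dy\\
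&\le C\delta\big(\chi_k(x)+\eta^{n/2}\big).
\end{align*}
By~\eqref{e:chi}, $\sum_k\sum_jQ_k(x_j)^2\le Cd\delta^2$. So there is a $k$ with $\sum_jQ_k(x_j)^2\le Cd\delta^2\eta^n$.

The means of $\wh\cK f(z_k)$ under $b_k$ and under $0$ differ by $\sum_j\mathbf a_j(z_k)Q_k(x_j)$. Each mean is within $\cR$ of its target, and the targets differ by at least $c\delta$ by Lemma~\ref{l:sep}. The Cauchy--Schwarz inequality and~\eqref{e:weights} give
\[
c\delta\le2\cR+C\cR\sqrt{md}\,\delta\eta^{n/2}=(2+C\varepsilon)\,\cR .
\]
Thus $\cR\ge cN^{-\beta/(2\beta+n)}$. \qed

\section{Conclusions and outlook}\label{s:concl}

Under Assumption~\ref{a:main}, the Koopman operator of a reflected Langevin equation with known constant noise can be learned uniformly at the rate~\eqref{e:rate}, and no faster. A fixed finite design in any open set attains this rate. The reason is that fine details of the potential are visible in the distribution of the end points, wherever the process starts. Kernel EDMD recovers such details only by varying the starting point, and with a fixed kernel it loses a power of $N$.

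Three questions remain. We have no explicit bound on the number of design points, and we do not know whether it can be chosen independently of $R$. We do not know whether a fixed finite design suffices for drifts that are not gradients. Finally, it would be useful to have an efficient algorithm that attains~\eqref{e:rate} without knowing $\beta$.

\end{document}
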